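# Sharp Wasserstein Error Bounds for Far-Field Geometric Optics Approximation Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric optics approximation sampling (GOAS) generates samples in $\mathbb R^n$ by reflecting a source measure off a surface made of $K$ paraboloids, whose focal parameters are fitted to $N$ random rays. In the error analysis of Sun and Zheng, ray tracing contributes $\sqrt{K/N}$ to the $p$th power of the Wasserstein error. We determine the worst-case order of this contribution for all $K,n\ge2$ and $N,p\ge1$. The upper and lower bounds agree up to constants, apart from logarithms in critical cases. In particular, the contribution is at most $N^{-\min\{p/n,\,2/(n+1),\,1/2\}}$, up to these logarithms, simultaneously for all reflectors with any number of paraboloids. The source density only has to be bounded above, and the target atoms need not be separated. We also bound the contribution of softmin smoothing by $(\lambda\log K)^{\min\{1,p/2\}}$ without a gap assumption, and show that this is optimal for $p\ge2$.

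## 1. Introduction

A transport-based sampler pushes a simple source measure through a numerically constructed map. Its accuracy is the distance from the resulting measure to the target $\mu_t$. In the far-field GOAS method of Sun and Zheng [17], the map is the reflection map of a convex reflector, which is an optimal transport for the cost $-\log(1-x\cdot y)$ [20]. The target is replaced by a $K$-point measure $\mu_t^K$. The supporting paraboloid method [4] is run to a tolerance $\epsilon$, with cell masses estimated from $N$ rays. The reflector may then be smoothed by a softmin with parameter $\lambda$. For unit total energy, the main error estimate [17, Corollaries 4.6 and 4.8] reads
$$
\mathbb E\,W_p\big(\mu_{\rm GOAS}^{K,N,\epsilon,\lambda},\mu_t\big)\le W_p(\mu_t^K,\mu_t)+C\big(\sqrt{K/N}+K\epsilon\big)^{1/p}+Ce^{-\tau/\lambda}. \tag{1.1}
$$

The ray-tracing term in (1.1) grows as the target is refined, and gives no information when $K$ is comparable to $N$. It is derived from a variance bound at a fixed focal vector, although the computed vector depends on the rays. The last term needs a gap $\tau>0$ between the two lowest paraboloids, and this gap closes at every cell interface.

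The closest general result on the ray-tracing error is due to Carlier, Delalande and Mérigot [5]. They prove that push-forward by the gradient of a Lipschitz convex function is $1/3$-Hölder in $W_2$ at a source with bounded density. This is sharp for arbitrary perturbations of the source. For an empirical measure, their argument gives a $W_2$ error of $N^{-1/(2n)}$ even if every source point can be matched to a ray at distance $O(N^{-1/n})$. For $W_1$, a matching argument of this kind already reaches the exponent $1/n$.

Other work estimates the transport map itself. Cazelles, Pauwels and Portales [6] obtain an $L^1$ error $N^{-1/(4n)}$ for general targets when $n>2$. Parametric rates for a fixed discrete target, with constants depending on the atoms, appear in [13]. Stability under changes of the target is studied in [10, 19]. Smoothing errors for entropic semi-discrete maps are analysed in [13, 14], again for a fixed configuration of atoms.

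We estimate the push-forward directly, uniformly over reflectors, and obtain the following results.

- We replace $\sqrt{K/N}$ by an explicit rate $\mathcal R_p(K,N)\le C\sqrt{K/N}$, valid for focal vectors that depend arbitrarily on the rays (Theorem 4.1). The rate tends to zero uniformly in $K$. For $n\ge4$, the resulting $W_2$ error is $O(N^{-1/(n+1)})$. The corresponding order is $N^{-1/(2n)}$ by the method of [5], and $N^{-1/(n+4)}$ by (1.1) with the best choice of $K$.

- We prove matching lower bounds in both $K$ and $N$ (Theorem 5.1). For $n\ge3$, no deterministic choice of rays improves the exponent of the bound that is uniform in $K$.

- We prove a smoothing bound with no gap assumption (Theorem 4.4). It is optimal in both $\lambda$ and $K$ for $p\ge2$. Exponential decay in $1/\lambda$ fails already for two paraboloids (Proposition 5.3).

The main step is to replace each visibility set by a buffered set, defined after deleting an annulus of target directions. Locally, a buffered set is bounded by at most $2n$ graphs of differences of convex functions, however many paraboloids there are.

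Several ingredients are classical. Such graphs appear in Zajíček's description of the singularities of convex functions [21]. We use Minty's parametrization [12], as adapted to smooth costs in [11], and the optimality of the assignments induced by weighted Voronoi diagrams [1]. Our coupling adapts the multiscale constructions of [8, 9] to partitions that are not nested. The exponent $2/(n+1)$, and the use of movable caps in the lower bounds, come from the discrepancy of convex sets [15, 16].

Section 2 fixes the setting, and Section 3 studies the multiscale structure of reflector maps. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists what remains open. An empirical process inequality is proved in the appendix.

## 2. Far-field reflectors and the numerical GOAS measure

### 2.1 Stereographic coordinates

Let $n\ge2$ and $1\le p<\infty$, and let $\mathbb B_r\subset\mathbb R^n$ be the closed ball of radius $r$ about $0$. We parametrize incident and reflected directions by
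$$
x(t)=\frac{(2t,\,1-|t|^2)}{1+|t|^2},\qquad y=Q^{-1}(z)=\frac{(2z,\,|z|^2-1)}{1+|z|^2}.
$$
Here $Q$ is the stereographic projection used in [17]. Since $Q^{-1}$ is Lipschitz, another Lipschitz transformation only changes the constants in the upper bounds.

The source is a probability measure on the closed upper hemisphere. We regard it as a measure $\mu$ on $\mathbb B_1$ and assume that its Lebesgue density is at most $M$. The output directions lie in a compact subset of the open lower hemisphere, so we may take the target domain to be $\Omega=\mathbb B_{r_0}$ with $0<r_0<1$. Positive constants $c,C$ depend only on $n,p,r_0,M$.

Put $R=r_0^{-1/2}>1$ and
$$
H(t,z)=1-2t\cdot z+|t|^2|z|^2,\qquad b=\tfrac12\log H,\qquad J_t(z)=\nabla_tb(t,z)=\frac{|z|^2t-z}{H(t,z)}.
$$
Then $c\le H\le4$ on $\mathbb B_R\times\Omega$, and
$$
1-x\cdot y=\frac{2H(t,z)}{(1+|t|^2)(1+|z|^2)}.
$$
The map $J_t$ is the Möbius transformation obtained by conjugating $z\mapsto t-z$ with inversion in the unit sphere. It satisfies
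$$
J_t\circ J_t=\mathrm{id},\qquad H(t,J_tz)=\frac1{H(t,z)},\qquad |J_tz-J_tz'|^2=\frac{|z-z'|^2}{H(t,z)H(t,z')}. \tag{2.1}
$$
By (2.1) and smoothness, there is $C_0\ge1$ such that, for $z,z'\in\Omega$, the function $g=b(\cdot,z')-b(\cdot,z)$ satisfies
$$
\tfrac14|z-z'|\le|\nabla g|\le C_0|z-z'|,\qquad \|D^2g\|\le C_0|z-z'|\qquad\text{on }\mathbb B_R. \tag{2.2}
$$
As $b(\cdot,0)=0$, the gradient and Hessian of $b(\cdot,z)$ are bounded by $C_0$.

### 2.2 Discrete reflectors and ray tracing

A *reflector* is specified by directions $\mathbf z=(z_1,\dots,z_K)\in\Omega^K$ and focal parameters $d\in(0,\infty)^K$. Its polar radius is $\rho=\min_i\Phi_i$, where
$$
\Phi_i=\frac{d_i}{1-x\cdot y_i}=(1+|t|^2)e^{-2\ell_i(t)},\qquad \ell_i=b(\cdot,z_i)-\psi_i,\qquad \psi_i=\tfrac12\log\frac{d_i(1+|z_i|^2)}2 .
$$
For a nonempty index set $I$, the *winner of $I$ at $t$* is the smallest $i\in I$ that maximizes $\ell_i(t)$ over $I$. Let $\iota(t)$ be the winner of $\{1,\dots,K\}$. The sampling map is $T(t)=z_{\iota(t)}$.

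Let $\mu_N$ be the empirical measure of $N$ independent rays with law $\mu$. The estimated cell masses are $\widetilde G_i(d)=\mu_N(\iota=i)$. Given a probability measure $\mu_t^K=\sum_iw_i\delta_{z_i}$, the construction in [17] returns a vector $\hat d$ with
$$
\Big(\frac1K\sum_{i=1}^K\big(\widetilde G_i(\hat d)-w_i\big)^2\Big)^{1/2}\le\epsilon. \tag{2.3}
$$
We use no other property of the solver. The discrete GOAS measure is $\mu_{\rm GOAS}^{K,N,\epsilon}=T_\sharp\mu$, with $d=\hat d$.

The softmin reflector is $\rho_\lambda=-\lambda\log\sum_ie^{-\Phi_i/\lambda}$. Its reflection map, in the coordinates above, is denoted by $T^\lambda$, and $\mu_{\rm GOAS}^{K,N,\epsilon,\lambda}=T^\lambda_\sharp\mu$. Since $\lambda$ has the units of $\rho$, we scale $d$ so that $\rho=1$ at $t=0$ whenever we smooth.

Expectations of possibly nonmeasurable suprema are outer expectations.

## 3. Multiscale structure of reflector-induced transport

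A *bracket* is a pair of Borel sets $S^-\subset S^+$. It contains the sets $S$ with $S^-\subset S\subset S^+$, and its *gap* is $S^+\setminus S^-$. We write $\mathcal N(\eta,\mathcal S)$ for the least number of brackets, with gaps of $\mu$-measure at most $\eta$, that cover a class $\mathcal S$.

We use two entropy bounds for classes of uniformly bounded, uniformly Lipschitz functions on a cube in $\mathbb R^m$. For $0<\eta\le1$, such a class has a uniform $\eta$-net with at most $\exp(C\eta^{-m})$ elements [18, Theorem 2.7.1]. If the functions are also convex, then $\exp(C\eta^{-m/2})$ elements suffice, by Bronshtein's theorem [3].

### 3.1 Buffered visibility sets

Set $c_1=1/(8\sqrt n)$ and $\kappa=2C_0/c_1$.

**Definition 3.1.** Given a reflector, $z\in\Omega$ and $0<\delta\le1$, let
$$
I_{\rm in}=\{i:|z_i-z|\le\delta\},\qquad I_{\rm out}=\{i:|z_i-z|>\kappa\delta\}.
$$
The *buffered visibility set* $E_{\delta,z}$ consists of the points $t\in\mathbb B_1$ at which the winner of $I_{\rm in}\cup I_{\rm out}$ belongs to $I_{\rm in}$. It is empty if $I_{\rm in}$ is empty.

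If $\iota(t)$ belongs to $I_{\rm in}\cup I_{\rm out}$, then it is the winner of that set. Hence
$$
\{|T-z|\le\delta\}\subset E_{\delta,z}\subset\{|T-z|\le\kappa\delta\}. \tag{3.1}
$$

**Lemma 3.2 (Local brackets).** *There is a constant $\theta>0$ with the following property. Let $\delta,\eta\in(0,1]$, and let $q$ be a closed axis-parallel cube of side $h=\theta\delta$ that meets $\mathbb B_1$. Then the sets $E_{\delta,z}\cap q$, over all $z$ and all reflectors, are covered by $\exp(C\eta^{-(n-1)/2})$ brackets whose gaps have volume at most $\eta|q|$.*

*Proof.* Put $L=4C_0/c_1$. Let $t_q$ be the centre of $q$, and let $q^*$ be the ball about $t_q$ of radius $h^*=2\sqrt n(1+L)h$. Choose $\theta$ so small that $q^*\subset\mathbb B_R$ and $C_0h^*\le c_1$.

We may assume that $I_{\rm in}\neq\emptyset$. Write $g_i=\ell_i-b(\cdot,z)$ and $r_i=|z_i-z|$. By (2.2), each $i\in I_{\rm out}$ has a direction $e\in\{\pm e_1,\dots,\pm e_n\}$ with $\partial_eg_i(t_q)\ge2c_1r_i$. Then $\partial_eg_i\ge c_1r_i$ on $q^*$. Partition $I_{\rm out}$ accordingly into sets $I_e$, omit the empty ones, and put
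$$
u_{\rm in}=\max_{a\in I_{\rm in}}g_a,\qquad u_e=\max_{i\in I_e}g_i.
$$
Within $q\cap\mathbb B_1$,
$$
\bigcap_e\{u_{\rm in}>u_e\}\subset E_{\delta,z}\subset\bigcap_e\{u_{\rm in}\ge u_e\}. \tag{3.2}
$$
Fix $e$. If $u_e-u_{\rm in}$ has no zero in $q$, its sign is constant there and a trivial bracket suffices. Otherwise use coordinates $t=(t',t_n)$ centred at $t_q$, with $e=e_n$, and let $q'$ be the projection of $q$.

*The interface is a Lipschitz graph.* For $a\in I_{\rm in}$ and $i\in I_e$, we have on $q^*$
$$
\partial_n(g_i-g_a)\ge c_1r_i-C_0\delta\ge\tfrac12c_1r_i,\qquad|\nabla(g_i-g_a)|\le2C_0r_i. \tag{3.3}
$$
Thus $u_e-u_{\rm in}=\max_i\min_a(g_i-g_a)$ is strictly increasing in $q^*$ along every vector $v$ with $v_n>L|v'|$. Let $t^0\in q$ be a zero. For $t'\in q'$, the two points $(t',t^0_n\pm L\sqrt n\,h)$ lie in $q^*$, and the function has opposite signs at them. Its zero set in $q^*$ above $q'$ is therefore the graph of an $L$-Lipschitz function $\gamma$ with $|\gamma|\le h^*$. In $q$, the sign of $u_e-u_{\rm in}$ is that of $t_n-\gamma(t')$.

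*The function $\gamma$ is a difference of convex functions.* For $s\in\{C_0\delta,2C_0\delta\}$, define
$$
m_s(t')=u_{\rm in}(t',\gamma(t'))-s\gamma(t').
$$
Fix a point $\bar t$ of the graph, and indices $a,i$ attaining $u_{\rm in}(\bar t)$ and $u_e(\bar t)$. Since $\partial_ng_a(\bar t)\le s\le\partial_ng_i(\bar t)$, there is $\beta\in[0,1]$ such that $g=(1-\beta)g_a+\beta g_i$ satisfies $\partial_ng(\bar t)=s$. By (3.3), $\beta\le3\kappa\delta/r_i$. Hence (2.2) gives $|\nabla g|,\|D^2g\|\le C\delta$, whatever the size of $r_i$.

On the graph we have $u_{\rm in}=u_e\ge g$, with equality at $\bar t$. Taylor's formula and the Lipschitz bound on $\gamma$ give
$$
m_s(t')\ge m_s(\bar t')+\nabla'g(\bar t)\cdot(t'-\bar t')-C\delta|t'-\bar t'|^2 .
$$
For a suitable constant $C_1$, the function $f_s=m_s/(C_0\delta)+C_1|t'|^2$ thus has, at every point of $q'$, a supporting affine function of slope at most $C$. So $f_s$ is convex and $C$-Lipschitz, and
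$$
\gamma=f_{C_0\delta}-f_{2C_0\delta}.
$$

*Counting.* Apply Bronshtein's theorem to the two functions $v\mapsto(f_s(hv)-f_s(0))/h$ on the unit cube of $\mathbb R^{n-1}$, and discretize the bounded number $\gamma(0)/h$. This gives $\exp(C\eta^{-(n-1)/2})$ functions $\bar\gamma$, one of which is uniformly within $\eta'=\eta h/(4n)$ of $\gamma$. In $q$, the sets $\{t_n<\bar\gamma-\eta'\}$ and $\{t_n\le\bar\gamma+\eta'\}$ bracket both $\{u_{\rm in}>u_e\}$ and $\{u_{\rm in}\ge u_e\}$. Intersect over the at most $2n$ directions $e$ and with $\mathbb B_1$, and use (3.2). ∎

Let $\delta_j=2^{-j}$. Fix an ordered maximal $\delta_j$-separated set $Z_j\subset\Omega$, with $Z_0=\{0\}$. Let $\mathcal Q_j$ be the family of grid cubes of side $\theta\delta_j$ that meet $\mathbb B_1$. There are about $\delta_j^{-2n}$ pairs $(q,z)\in\mathcal Q_j\times Z_j$, but each reflector uses far fewer.

**Lemma 3.3 (Active pairs).** *There are at most $\exp(C\delta_j^{-n})$ subsets of $\mathcal Q_j\times Z_j$, each of cardinality at most $C\delta_j^{-n}$, such that for every reflector one of them contains all pairs with $E_{\delta_j,z}\cap q\ne\emptyset$.*

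*Proof.* The vector $v(t)=J_t(T(t))+(C_0+1)t$ is a subgradient at $t$ of the $1$-strongly convex function $\max_i\ell_i+\frac12(C_0+1)|t|^2$. Hence $|t-\bar t|\le|v(t)-v(\bar t)|$. By (2.2),
$$
\tfrac14|T(t)-T(\bar t)|\le|J_t(T(t))-J_t(T(\bar t))|\le(2C_0+2)\,|v(t)-v(\bar t)|.
$$
Thus $(t,T(t))=F(v(t))$ for a Lipschitz map $F$. Extend $F$ to the cube $[-2C_0-1,2C_0+1]^n$, with supremum norm and Lipschitz constant at most $C$.

The class of maps with these two bounds contains a $\delta_j$-net with at most $\exp(C\delta_j^{-n})$ elements. To each net element $\bar F$, associate the pairs $(q,z)$ for which $(t_q,z)$ is within $(\kappa+1+\sqrt n\,\theta)\delta_j$ of the range of $\bar F$. This range is covered by $C\delta_j^{-n}$ balls of radius $\delta_j$, so there are at most $C\delta_j^{-n}$ such pairs. If $\|F-\bar F\|_\infty\le\delta_j$, they include all the required pairs, by (3.1). ∎

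### 3.2 Quantized reflector maps

Let $T_j(t)$ be the first $z\in Z_j$ with $t\in E_{\delta_j,z}$. By (3.1), this is well defined and
$$
T_0=0,\qquad|T_j-T|\le\kappa\delta_j,\qquad|T_j-T_{j-1}|\le3\kappa\delta_j. \tag{3.4}
$$
For $j\ge1$, let $\mathcal S_j$ be the class of sets $\{(T_{j-1},T_j)\in P\}$, over all reflectors and all $P\subset Z_{j-1}\times Z_j$. Let $\mathcal S_j(\mathbf z)$ be the subclass in which the directions $\mathbf z\in\Omega^K$ are fixed.

**Proposition 3.4 (Complexity of one scale).** *For $0<\eta\le1$,*
$$
\log\mathcal N(\eta,\mathcal S_j)\le C\delta_j^{-n}\eta^{-(n-1)/2}.
$$
*Moreover, $\mathcal S_j(\mathbf z)$ is pointwise measurable and has Vapnik–Chervonenkis (VC) dimension at most $CK$.*

*Proof.* At each of the levels $j-1$ and $j$, choose a subset from Lemma 3.3, and for each of its pairs a bracket from Lemma 3.2. Also choose $P$, for which only $C\delta_j^{-n}$ pairs matter by (3.4). There are at most $\exp(C\delta_j^{-n}\eta^{-(n-1)/2})$ choices in all. They determine the set $\{(T_{j-1},T_j)\in P\}$ outside the union of the gaps, which has $\mu$-measure at most $C\eta$. Rescaling $\eta$ proves the first assertion.

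For the second, consider $m$ queries $(t_l,I_l)$, each asking for the winner of $I_l$ at $t_l$. We claim that the vector of answers takes at most $\binom{m+K}K$ values as $\psi$ varies. Replacing $\psi_i$ by $\psi_i+is$, with $s>0$ small, keeps the answers and makes every maximizer unique. Suppose that two different answer vectors $(i_l)$ and $(i_l')$ use each index equally often. Sum the maximizing inequalities for the first vector. The $\psi$ terms cancel, leaving
$$
\sum_lb(t_l,z_{i_l})>\sum_lb(t_l,z_{i'_l}).
$$
The second vector gives the reverse inequality, a contradiction. So an answer vector is determined by its histogram, and the claim follows.

Now fix $m$ points $t_l$. Their indices $\iota(t_l)$ are the answers to $m$ queries. Once these are known, (3.1) leaves at most $C$ buffered sets of levels $j-1$ and $j$ that can contain a given $t_l$. Hence $Cm$ further queries determine all the pairs $(T_{j-1},T_j)(t_l)$. By (3.4), these pairs lie in a fixed set with at most $CK$ elements. The number of subsets cut out by $\mathcal S_j(\mathbf z)$ is therefore at most
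$$
2^{CK}\binom{Cm+K}K^2\le2^{CK}\big(e(1+Cm/K)\big)^{2K}.
$$
This is less than $2^m$ once $m/K$ exceeds a constant.

Finally, approximate $\psi$ by rational vectors $\psi^{(k)}$ with $\psi_i^{(k)}-\psi_i$ increasing in $i$. Every query eventually has the same answer as for $\psi$. So a countable subclass is dense for pointwise convergence. ∎

The partitions induced by the maps $T_j$ need not be nested. The next lemma uses only pairs of consecutive levels.

**Lemma 3.5 (Multiscale coupling).** *Fix a reflector and probability measures $\nu,\nu'$ on $\mathbb B_1$. Let*
$$
\mathsf D_j=\max_P\big|(\nu-\nu')\{(T_{j-1},T_j)\in P\}\big|.
$$
*Then*
$$
W_p^p(T_\sharp\nu,T_\sharp\nu')\le C\sum_{j\ge1}\delta_j^p\,\mathsf D_j .
$$

*Proof.* Let $\Pi_j,\Pi_j'$ be the conditional laws of $T_j$ given $T_{j-1}$ under $\nu,\nu'$. Run Markov chains $\xi_j,\xi'_j$ from $0$ with these kernels. Couple the transitions maximally when the current states agree, and independently otherwise.

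By induction, $(\xi_{j-1},\xi_j)$ has law $(T_{j-1},T_j)_\sharp\nu$. By (3.4), $\xi_j$ converges almost surely to a limit $\xi$ with law $T_\sharp\nu$. Likewise $\xi_j'$ converges to a limit $\xi'$ with law $T_\sharp\nu'$.

Let $a,a'$ be the laws of $\xi_{j-1},\xi'_{j-1}$. The probability that the first disagreement occurs at step $j$ is at most
$$
\frac12\sum_{z,z'}\min\{a(z),a'(z)\}\,|\Pi_j(z,z')-\Pi'_j(z,z')|\le2\mathsf D_j,
$$
because $a|\Pi_j-\Pi_j'|\le|a\Pi_j-a'\Pi_j'|+|a-a'|\Pi_j'$. On that event, $|\xi-\xi'|\le12\kappa\delta_j$. Summing over $j$ proves the lemma. ∎

## 4. Wasserstein error analysis

### 4.1 Ray-tracing error

Let $\bar K=\min\{K,N\}$. For $\bar K^{-1/n}\le\delta\le1$ and $k\ge1$, put
$$
k(\delta)=\min\Big\{K\delta^n,\ (N\delta^n)^{\frac{n-1}{n+1}}\Big\},\qquad
\varphi(k)=\begin{cases}1,&n=2,\\ \log(ek),&n=3,\\ k^{\frac12-\frac1{n-1}},&n\ge4.\end{cases}
$$
Define
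$$
\mathcal R_p(K,N)=\sum_{j\ge0:\ \delta_j\ge\bar K^{-1/n}}\frac{\delta_j^p\,\varphi(k(\delta_j))}{\sqrt{N\delta_j^n}}. \tag{4.1}
$$
This quantity is nondecreasing in $K$ and constant for $K\ge N$. It is at most $C\sqrt{K/N}$, since $\varphi(k)\le C\sqrt k$.

To evaluate it, set
$$
p_1=\min\Big\{\frac n2,\frac n{n-1}\Big\},\qquad p_2=\min\Big\{\frac n2,\frac{2n}{n+1}\Big\},\qquad K_N=N^{\frac{n-1}{n+1}}.
$$
For $n\ge4$, the summand at scale $\delta$ equals
$$
\min\big\{N^{-1/2}K^{\frac12-\frac1{n-1}}\delta^{p-p_1},\ N^{-\frac2{n+1}}\delta^{p-p_2}\big\},
$$
and the two expressions cross at $\delta=(K_N/K)^{1/p_2}$. Summing geometric series gives the following orders for $K\le N$ and $p\notin\{p_1,p_2\}$.

| Range | Order of $\mathcal R_p(K,N)$ |
|---|---|
| $p<p_1$ | $K^{\frac12-\frac pn}N^{-1/2}$ |
| $p>p_1$, $n=2$ | $N^{-1/2}$ |
| $p>p_1$, $n=3$ | $N^{-1/2}\log(eK)$ |
| $p>p_1$, $n\ge4$, $K\le K_N$ | $K^{\frac12-\frac1{n-1}}N^{-1/2}$ |
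| $p>p_1$, $n\ge4$, $K\ge K_N$ | $N^{-\frac2{n+1}}(K/K_N)^{(1-p/p_2)_+}$ |

At $p\in\{p_1,p_2\}$ there is at most one additional factor $\log(eK)$. In particular, $\mathcal R_p(N,N)$ has order
$$
N^{-\alpha},\qquad\alpha=\min\Big\{\frac pn,\ \frac2{n+1},\ \frac12\Big\}, \tag{4.2}
$$
except when $p=p_2$, or when $n=3$ and $p>3/2$. In those cases it is at most $CN^{-\alpha}\log^2(eN)$.

**Theorem 4.1 (Uniform ray-tracing error).** *For every $\mathbf z\in\Omega^K$,*
$$
\mathbb E\sup_dW_p^p(T_\sharp\mu,T_\sharp\mu_N)\le C\,\mathcal R_p(K,N). \tag{4.3}
$$
*Moreover,*
$$
\mathbb E\sup_{K,\mathbf z,d}W_p^p(T_\sharp\mu,T_\sharp\mu_N)\le C\,\mathcal R_p(N,N). \tag{4.4}
$$

*Proof.* Put $A_j=\mathbb E\sup_{S\in\mathcal S_j(\mathbf z)}|\mu_N(S)-\mu(S)|$. By Lemma 3.5, the left side of (4.3) is at most $C\sum_{j\ge1}\delta_j^pA_j$.

Suppose that $\delta_j\ge\bar K^{-1/n}$. Write $m=N\delta_j^n$, $k=k(\delta_j)\ge1$ and $\eta=k^{-2/(n-1)}$. Proposition 3.4 and Lemma A.1 give
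$$
A_j\le C\Big(\frac1{\sqrt m}\int_{\eta/2}^1s^{-\frac{n+1}4}\,ds+\frac km+\min\Big\{\eta,\sqrt{\frac{\eta K\delta_j^n}m}\Big\}\Big).
$$
The integral is at most $C\varphi(k)$. By the definition of $k$ we have $k/m\le\eta$, and either equality holds or $k=K\delta_j^n$. In both cases, each of the last two terms is at most
$$
\sqrt{\eta k/m}=m^{-1/2}k^{\frac12-\frac1{n-1}}\le m^{-1/2}\varphi(k).
$$
So these scales contribute at most $C\mathcal R_p(K,N)$.

At the remaining scales, use $A_j\le\min\{1,C\sqrt{K/N}\}$, which follows from Proposition 3.4 and (A.1). They contribute at most $C\bar K^{-p/n}\sqrt{\bar K/N}$. This is bounded by a constant times the last term of (4.1), and (4.3) follows.

For (4.4), repeat the argument with the class $\mathcal S_j$, with $\bar K=N$ and $k=m^{(n-1)/(n+1)}$. Only the first entry of each minimum is then needed, so the VC bound is not used. ∎

**Remark 4.1.** The proof uses only (2.2) and $b(\cdot,0)=0$. It therefore also applies to $b(t,z)=t\cdot z$, that is, to semi-discrete Brenier maps.

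### 4.2 Reflector construction error

**Corollary 4.2 (Error of the discrete GOAS measure).** *Fix $\mathbf z\in\Omega^K$. Let $\hat d$ and $w$ depend arbitrarily on the rays and satisfy (2.3). Then*
$$
\mathbb E\,W_p^p\big(\mu_{\rm GOAS}^{K,N,\epsilon},\mu_t^K\big)\le C\big(\mathcal R_p(K,N)+K\epsilon\big).
$$
*If $\mathbf z$ also depends on the rays, the same bound holds with $\mathcal R_p(N,N)$.*

*Proof.* By (2.3) and the Cauchy–Schwarz inequality, $\sum_i|\widetilde G_i(\hat d)-w_i|\le K\epsilon$. Leaving the common mass in place gives $W_p^p(T_\sharp\mu_N,\mu_t^K)\le2^pK\epsilon$. Now use the triangle inequality and Theorem 4.1. ∎

One can therefore use as many paraboloids as rays.

**Corollary 4.3 (One ray per paraboloid).** *Let $\mu_t$ be a probability measure with a density on $\Omega$. Let $\mu_t^N$ be the empirical measure of $N$ independent samples from it, independent of the rays. Almost surely, (2.3) has a solution with $K=N$ and $\epsilon=0$. Every choice of such a solution satisfies*
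$$
\mathbb E\,W_p^p\big(\mu_{\rm GOAS}^{N,N,0},\mu_t\big)\le C\,\mathcal R_p(N,N).
$$

*Proof.* The $z_i$ are almost surely distinct. Consider maximizing $\sum_lb(t_l,z_{\sigma(l)})$ over permutations $\sigma$, where the $t_l$ are the rays. By (2.2), the difference of the objectives of two permutations has nonvanishing gradient in $(t_l)$. So the maximizer is almost surely unique. Strict complementarity in linear programming then provides $\psi$ for which $\sigma(l)$ is the unique maximizer of $\ell_i(t_l)$ for every $l$. This solves (2.3) with $\epsilon=0$.

By [9, Theorem 1], $\mathbb EW_p^p(\mu_t^N,\mu_t)\le CN^{-\min\{p/n,1/2\}}$, with an extra factor $\log(1+N)$ if $p=n/2$. This is the order of (4.1) with $K=N$ and $\varphi$ replaced by $1$, so it is at most $C\mathcal R_p(N,N)$. Corollary 4.2 completes the proof. ∎

**Remark 4.2.** If $\mu_t$ has a bounded density, then $W_p(\mu_t^K,\mu_t)$ is at least of order $K^{-1/n}$. The right side of (1.1) is then at least of order $N^{-1/(n+2p)}$ for every $K$. Corollary 4.3 gives a total $W_1$ error $O(N^{-1/n})$ for $n\ge3$, and a total $W_2$ error $O(N^{-1/(n+1)})$ for $n\ge4$.

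### 4.3 Softmin smoothing error

We replace the pointwise gap by an integration by parts for semiconcave functions, in the spirit of the gradient interpolation inequality of [7].

**Theorem 4.4 (Smoothing without a gap).** *There is a constant $c_*>0$ such that, for every reflector with $K\ge2$ and $\Lambda:=\lambda\log K\le c_*$,*
$$
W_p^p(T^\lambda_\sharp\mu,T_\sharp\mu)\le\int|T^\lambda-T|^p\,d\mu\le C\Lambda^{\min\{1,p/2\}}.
$$

*Proof.* On $\mathbb B_R$ we have $|\nabla\Phi_i|+\|D^2\Phi_i\|\le C\Phi_i$. With the normalization of $\rho$, this gives $c\le\rho\le C$. The difference $v=\rho-\rho_\lambda$ satisfies $0\le v\le\Lambda$, so $\rho_\lambda\ge c$ if $c_*$ is small.

The weights $\pi_i=e^{(\rho_\lambda-\Phi_i)/\lambda}$ sum to one, and
$$
\sum_i\pi_i\Phi_i=\rho_\lambda-\lambda\sum_i\pi_i\log\pi_i\in[\rho_\lambda,\rho_\lambda+\Lambda]. \tag{4.5}
$$
We have $\nabla\rho_\lambda=\sum_i\pi_i\nabla\Phi_i$ and $D^2\rho_\lambda\le\sum_i\pi_iD^2\Phi_i$. So $\rho_\lambda$ is $C$-Lipschitz and $C$-semiconcave. Letting $\lambda\to0$ shows the same for $\rho$.

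Fix a smooth cutoff $\chi\ge0$, equal to $1$ on $\mathbb B_1$ and supported in the interior of $\mathbb B_R$. For $f\in\{\rho,\rho_\lambda\}$, the bound $\Delta f\le C$ gives
$$
\int\chi\,d|\Delta f|\le C+\Big|\int\nabla\chi\cdot\nabla f\Big|\le C.
$$
Integration by parts, justified by mollification, now yields
$$
\int\chi|\nabla v|^2\le\|v\|_\infty\Big(\int\chi\,d|\Delta v|+\int|\nabla\chi||\nabla v|\Big)\le C\Lambda. \tag{4.6}
$$

Put $u_\lambda=-\frac12\log\big(\rho_\lambda/(1+|t|^2)\big)$. The same formula with $\rho$ gives $u=\max_i\ell_i$. Differentiating and using (4.5), we find
$$
\nabla u_\lambda=\sum_i\omega_iJ_t(z_i)+O(\Lambda),\qquad\omega_i=\frac{\pi_i\Phi_i}{\sum_k\pi_k\Phi_k}. \tag{4.7}
$$
The set $J_t(\Omega)$ is a ball, because $J_t$ is a Möbius transformation with no pole in $\Omega$. By (2.1), $H(t,\cdot)\ge1/4$ on this ball. Hence (4.7) gives $H(t,\nabla u_\lambda)\ge1/8$ for small $c_*$.

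A surface reflects a ray along the axis of the tangent paraboloid with focus at the origin. Thus $T^\lambda=J_t(\nabla u_\lambda)$, and $T=J_t(\nabla u)$ almost everywhere. By (2.1),
$$
|T^\lambda-T|\le8|\nabla u_\lambda-\nabla u|\le C(|v|+|\nabla v|)\le C .
$$
The case $p=2$ follows from (4.6) and the bound on the source density. Boundedness gives the case $p>2$, and Jensen's inequality gives the case $p<2$. ∎

**Corollary 4.5 (Total error of the smooth GOAS measure).** *Let $\mu_t^K$ be fixed, let $K\ge2$ and $\lambda\log K\le c_*$, and let $\hat d$ satisfy (2.3). Then*
$$
\mathbb E\,W_p\big(\mu_{\rm GOAS}^{K,N,\epsilon,\lambda},\mu_t\big)\le W_p(\mu_t^K,\mu_t)+C\big(\mathcal R_p(K,N)+K\epsilon\big)^{1/p}+C(\lambda\log K)^{1/\max\{p,2\}}.
$$

*Proof.* Combine Corollary 4.2 and Theorem 4.4 with the triangle inequality and Jensen's inequality. ∎

## 5. Sharpness of the error estimates

### 5.1 Dependence on the numbers of paraboloids and rays

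The supremum in (4.3) is the worst case of Corollary 4.2 at $\epsilon=0$, since any $d$ solves (2.3) for $w=\widetilde G(d)$.

**Theorem 5.1 (Lower bound).** *Assume in addition that $\mu$ has density at least $1/M$ on $\mathbb B_{r_0}$. For $K\ge2$, $N\ge1$ and $\bar K^{-1/n}\le\delta\le1$, there is $\mathbf z\in\Omega^K$ such that*
$$
\mathbb E\sup_dW_p^p(T_\sharp\mu,T_\sharp\mu_N)\ge c\,\frac{\delta^p\,k(\delta)^{(\frac12-\frac1{n-1})_+}}{\sqrt{N\delta^n}}. \tag{5.1}
$$
*Furthermore, the empirical measure $\mu_N$ of any $N$ points of $\mathbb B_1$ satisfies*
$$
\sup_{K,\mathbf z,d}W_p^p(T_\sharp\mu,T_\sharp\mu_N)\ge c\,N^{-\min\{p/n,\,2/(n+1)\}}. \tag{5.2}
$$

Maximizing (5.1) over $\delta$ shows that (4.3) and (4.4) are sharp up to constants, unless $p\in\{p_1,p_2\}$, or $n=3$ and $p>3/2$. In those cases the gap is at most a factor $C\log^2(e\bar K)$.

*Proof.* We work on the sphere, where the winning paraboloid maximizes $(1-x\cdot y_i)/d_i$. A direction $y$ is admissible exactly when $-y\in x(\mathbb B_{r_0})$.

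*Construction.* Let $k\ge1$, $h=k^{-1/(n-1)}$ and $r=c_2\delta$, with $c_2$ a small constant. The cap $x(\mathbb B_{r_0/2})$ contains at least $\delta^{-n}$ points at mutual geodesic distance at least $10r$. We use some of them as centres.

For each centre $a$, let $\Theta$ be a maximal $h$-separated subset of the unit sphere of $a^\perp$. Let $\Theta'\subset\Theta$ be a maximal $6h$-separated subset. Then $|\Theta'|\ge ck$ and $1+|\Theta|\le C_2k$. The cluster at $a$ consists of the directions $-a$ and $-a_\omega$, where
$$
a_\omega=\cos(2r)\,a+\sin(2r)\,\omega,\qquad\omega\in\Theta.
$$
Give the centres the smallest indices. All focal parameters equal $1$, except that for $\omega\in\Theta'$ the parameter may be *switched* to $1/(1+\beta)$, where $\beta=h^2\sin^2r$.

Write $x=\cos s\,a+\sin s\,\omega'$, with $\omega'\perp a$ a unit vector. Some $\omega\in\Theta$ has $\omega\cdot\omega'\ge1-h^2/2$. In particular, $a$ loses to that $a_\omega$ if $s\ge\pi/2$. For $s<\pi/2$, put $\xi=\omega'\tan s/\tan r$. Then
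$$
x\cdot(a-a_\omega)=2\sin^2r\,\cos s\,(1-\xi\cdot\omega).
$$
Before switching, $a$ therefore wins within its cluster exactly on
$$
P_a=\{\xi\cdot\omega\le1\text{ for all }\omega\in\Theta\},\qquad\{|\xi|\le1\}\subset P_a\subset\{|\xi|\le1+h^2\}.
$$
On $P_a$ we have $s\le2r$, so the points of other clusters are at distance at least $6r$. They cannot win there even after switching, because $(1+\beta)(1+\cos6r)<1+\cos2r$ for small $r$.

Switching $\omega$ removes from the cell of $a$ the piece
$$
U_{a,\omega}=P_a\cap\Big\{1-\xi\cdot\omega<h^2\,\frac{1+x\cdot a_\omega}{2\cos s}\Big\}.
$$
The fraction lies in $[1/2,2]$. Hence
$$
\{|\xi|\le1,\ \xi\cdot\omega>1-h^2/2\}\subset U_{a,\omega}\subset\{|\xi-\omega|<3h,\ 1-2h^2<\xi\cdot\omega\le1\}.
$$
So the pieces are disjoint, and each has $\mu$-measure comparable to $r^nh^{n+1}$.

In each cluster, switch either all pieces on which $\mu_N-\mu$ is positive, or all pieces on which it is negative. The two resulting values of $\mu_N-\mu$ on the central cell differ by $\sum_\omega|(\mu_N-\mu)(U_{a,\omega})|$. One of them is therefore at least half of this sum in absolute value. Each central direction is at distance at least $c\delta$ from all other directions in use, so any excess or deficit there must be transported that far. Thus
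$$
\sup_dW_p^p(T_\sharp\mu,T_\sharp\mu_N)\ge c\,\delta^p\sum_a\sum_{\omega\in\Theta'}|(\mu_N-\mu)(U_{a,\omega})|. \tag{5.3}
$$

*Random rays.* If $c/N\le\mu(U)\le1/2$, then
$$
\mathbb E|(\mu_N-\mu)(U)|\ge c'\sqrt{\mu(U)/N}. \tag{5.4}
$$
This follows from Hölder's inequality and the second and fourth moments of a binomial variable. Surplus directions can always be made inactive by giving them large focal parameters, so it suffices to use at most $K$ directions.

If $K<C_2$, the right side of (5.1) has order $N^{-1/2}$. By (5.4), the two directions $\pm r_0e_1$ with equal focal parameters give this order.

If $K\ge C_2$, take $k=k(\delta)$ for $n\ge4$ and $k=1$ for $n\le3$. When $\delta^{-n}\ge C_2$, use $\lfloor\delta^{-n}/C_2\rfloor$ clusters. Otherwise use one cluster, with $k$ replaced by $\max\{1,k/C_2\}$. In both cases there are at most $K$ directions and at least $c\delta^{-n}k$ pieces. Each piece has measure comparable to $\delta^nk^{-(n+1)/(n-1)}\ge1/N$. Now (5.3) and (5.4) give the lower bound
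$$
c\,\delta^{p-n}k\sqrt{\delta^nk^{-(n+1)/(n-1)}/N}=c\,\delta^p(N\delta^n)^{-1/2}k^{\frac12-\frac1{n-1}},
$$
which proves (5.1).

*Arbitrary rays.* Use all the clusters and take $k=(N\delta^n)^{(n-1)/(n+1)}$. If $c_2$ is small, each piece $U$ has $c/N\le\mu(U)\le1/(2N)$. Since $\mu_N(U)$ is a multiple of $1/N$, we get $|(\mu_N-\mu)(U)|\ge\mu(U)$. So (5.3) is at least $c\delta^p(N\delta^n)^{-2/(n+1)}$. The choices $\delta=1$ and $\delta=N^{-1/n}$ give (5.2). ∎

### 5.2 Prescribed target weights

The exponent $2/(n+1)$ persists when the whole target is fixed before the rays are drawn.

**Proposition 5.2.** *Let the source be uniform on the hemisphere, and let $N$ be large. There are a nonrandom target $\mu_t^K$ with $K\le N$, an event $\mathcal G$ of probability at least $1-N^{-2}$, and a vector $\hat d$ satisfying (2.3) with $\epsilon=0$ on $\mathcal G$, such that*
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,W_p^p(T_\sharp\mu,\mu_t^K)\big]\ge c\,N^{-2/(n+1)}/\log N .
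$$

*Proof.* For a unit vector $\omega\in\mathbb R^n$, the function
$$
f_\omega(t)=(1+r_0)^2-H(t,-r_0\omega)=2r_0(1-t\cdot\omega)+r_0^2(1-|t|^2)
$$
is comparable to $1-t\cdot\omega$ on $\mathbb B_1$. Its sublevel set $U_\omega$ of measure $5(\log N)/N$ therefore lies within $C((\log N)/N)^{1/(n+1)}$ of $\omega$. Choose $m\ge c(N/\log N)^{(n-1)/(n+1)}$ vectors $\omega$ for which these sets are disjoint. Give mass $1/N$ to each point $-r_0\omega$. Give the remaining mass to the point $0$, which receives the first index.

Let $\mathcal G$ be the event that every $U_\omega$ contains at least two rays, and that each $f_\omega$ takes distinct values on the rays. Its complement has probability at most $CmN^{-5}\log N\le N^{-2}$.

The direction $-r_0\omega$ beats $0$ on a strict sublevel set of $f_\omega$, whose level is set by its focal parameter. Take this level to be the second smallest value of $f_\omega$ on the rays. On $\mathcal G$ these sublevel sets are disjoint, so they are the cells. Each contains exactly one ray, and (2.3) holds with $\epsilon=0$.

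The measure $Y_\omega$ of each of these sets is the second smallest of $N$ independent uniform variables, so $\mathbb EY_\omega=2/(N+1)$. On $\mathcal G$, comparing the masses at $0$ gives $W_p^p\ge r_0^p\sum_\omega(Y_\omega-1/N)$. The expectation in the statement is therefore at least
$$
r_0^p\,m\Big(\frac2{N+1}-\frac1{N^2}-\frac1N\Big)\ge\frac{cm}N,
$$
which proves the claim. ∎

### 5.3 Dependence on the smoothing parameter

**Proposition 5.3.** *Let the source be uniform on the hemisphere. If $K\ge2$ and $\Lambda=\lambda\log K$ is at most a small constant, then some reflector with $K$ paraboloids satisfies*
$$
W_p^p(T^\lambda_\sharp\mu,T_\sharp\mu)\ge c\,\lambda\log K.
$$
*For $K=2$, the reflector can be chosen independently of $\lambda$.*

*Proof.* Take $z_1=r_0e_1$ and $z_2=\dots=z_K=-r_0e_1$, with equal focal parameters. The cell of $z_1$ is $\{t\cdot e_1\le0\}$, which has mass $1/2$.

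The function $\Phi_2-\Phi_1$ is Lipschitz, and it is nonpositive for $t\cdot e_1\ge0$. Hence it is at most $\Lambda$ on $\{t\cdot e_1\ge-c\Lambda\}$. There $\pi_1\le K\pi_2$, so $\pi_1\le2/3$. All the $\Phi_i$ are comparable to $1$, so $1-\omega_1\ge c$ in (4.7). By (4.7) and (2.1), $|T^\lambda-z_1|\ge c'$ on this set if $\Lambda$ is small.

Thus $T^\lambda_\sharp\mu$ gives mass at most $1/2-c\Lambda$ to the open ball of radius $c'$ about $z_1$, while $T_\sharp\mu$ has an atom of mass $1/2$ at $z_1$. This proves the bound. At fixed $\lambda$, both measures vary continuously under small changes of the directions, so the repeated directions can be made distinct. ∎

## 6. Conclusion

We have determined the worst-case ray-tracing error of far-field GOAS as a function of the numbers of paraboloids and rays. It stops growing with $K$, and it tends to zero even when each paraboloid is fitted to a single ray. For $p\ge2$, the worst-case contribution of softmin smoothing to $W_p^p$ has exact order $\lambda\log K$.

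Some questions remain. The powers of the logarithm in the critical cases are not determined, and we have not shown that the smoothing bound is sharp for $p<2$. Our lower bounds concern what the stopping rule (2.3) can guarantee, so a particular solver with prescribed weights may do better. Finally, as in [17], the within-cell error of primal–dual resampling is not treated.

## Appendix A. An empirical process inequality

We use three standard facts.

1. Consider at most $e^{\mathcal H}$ functions $f$, where $\mathcal H\ge1$, with $|f|\le1$ and $\int f^2d\mu\le\eta$. Bernstein's inequality gives [18, Lemma 2.2.10]
$$
\mathbb E\max_f\Big|\int f\,d(\mu_N-\mu)\Big|\le C\big(\sqrt{\eta\mathcal H/N}+\mathcal H/N\big).
$$

2. Consider a pointwise measurable class of VC dimension at most $V$, where $V\ge1$, whose members all lie in one set of measure at most $\eta$. Let $Y$ be the supremum of $|\mu_N-\mu|$ over the class. By [18, Theorems 2.6.7 and 2.14.1],
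$$
\mathbb EY\le C\sqrt{\eta V/N}. \tag{A.1}
$$

3. For the same $Y$ and every $s>0$, Talagrand's inequality in the form of [2] gives
$$
\mathbb P\big(Y>2\mathbb EY+C(\sqrt{\eta s/N}+s/N)\big)\le e^{-s}.
$$

**Lemma A.1.** *Suppose that $\log\mathcal N(s,\mathcal S)\le Ds^{-(n-1)/2}$ for $0<s\le1$, where $D\ge1$. Suppose also that either $V=\infty$, or $\mathcal S$ is pointwise measurable with VC dimension at most $V$, where $V\ge1$. Then, for $0<\eta\le1$,*
$$
\mathbb E\sup_{S\in\mathcal S}|\mu_N(S)-\mu(S)|\le C\Big(\sqrt{\frac DN}\int_{\eta/2}^1s^{-\frac{n+1}4}ds+\frac DN\,\eta^{-\frac{n-1}2}+\min\Big\{\eta,\sqrt{\frac{\eta V}N}\Big\}\Big).
$$

*Proof.* Put $\eta_k=2^{-k}$ and $\mathcal H_k=D\eta_k^{-(n-1)/2}$, and choose $m$ with $\eta\le\eta_m<2\eta$. Fix a minimal bracket cover at each level $\eta_k$. Let $[S_k^-,S_k^+]$ be a bracket of that cover containing $S$, with $[S_0^-,S_0^+]=[\emptyset,\mathbb B_1]$. Then
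$$
\mathbf 1_S=\sum_{k=1}^m\big(\mathbf 1_{S_k^-}-\mathbf 1_{S_{k-1}^-}\big)+\mathbf 1_{S\setminus S_m^-}.
$$
The $k$th increment ranges over at most $e^{2\mathcal H_k}$ functions, each with second moment at most $3\eta_k$. By fact 1, the increments contribute at most
$$
C\sum_{k=0}^m\big(\sqrt{\eta_k\mathcal H_k/N}+\mathcal H_k/N\big). \tag{A.2}
$$
This is bounded by the first two terms in the statement.

The remainder satisfies
$$
|(\mu_N-\mu)(S\setminus S_m^-)|\le\eta_m+|(\mu_N-\mu)(S_m^+\setminus S_m^-)|.
$$
By fact 1, it contributes at most $2\eta$ plus a multiple of (A.2).

If $V<\infty$, we can instead apply fact 2 within each bracket of level $m$. The sets $S\setminus S_m^-$ belonging to one bracket lie in its gap and have VC dimension at most $V$. By fact 3 and a union bound over the at most $e^{\mathcal H_m}$ brackets, the remainder contributes at most $C\sqrt{\eta V/N}$ plus a multiple of (A.2). ∎
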